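# Discrete Representation of Non-dominated Sets with Many Objectives: The Best Coverage Gap Attainable with Polynomially Many Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the representation of the non-dominated set of a multi-objective linear programme with compact feasible set when the number $p$ of objectives is part of the input. Given $\delta>0$, let $N$ be the smallest cardinality of a representation with coverage error at most $\delta/2$. We propose a randomised method that, without knowing $N$, computes at most $N$ non-dominated points more than $\delta$ apart, in expected time polynomial in $N$ and the input size. With any prescribed confidence their coverage gap is $O(\delta\sqrt{p/\log p})$. The coverage gap is the one-sided form of the Euclidean coverage error, counting only objectives in which the representative is worse. We prove that the order $\sqrt{p/\log p}$ is optimal among methods that access the problem through a number of convex subproblems polynomial in $p$ and $N$. For such methods no corresponding guarantee exists for the two-sided coverage error, even with three objectives.

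**Keywords:** Multi-objective optimisation, linear programming, discrete representation, many objectives, output-sensitive complexity

## 1. Introduction

The non-dominated set of a multi-objective linear programme (MOLP) is usually infinite, and a decision maker can inspect only a finite part of it. Following Sayin (2000), this part should be small, its points should be well separated, and it should leave no non-dominated point poorly represented.

Shao and Ehrgott (2016) addressed these requirements with the revised normal boundary intersection (RNBI) method. For reference points at distance $\delta$ they obtain uniformity level $\delta$. They also give a coverage bound of $\sqrt p\,\delta$, provided that all maximal non-dominated faces are sufficiently wide. In their experiments with eight objectives, however, 47,033 reference points produce on average 156 non-dominated points. They leave the elimination of this unproductive work as a question for further research.

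Some growth with $p$ is unavoidable, because a non-dominated set may need exponentially many representatives. But a problem with many objectives can also have a non-dominated set that is close to a curve or a low-dimensional surface. We therefore ask whether the effort can be polynomial in $p$ and in the number of representatives that the instance needs, and what quality can then be guaranteed.

We answer both questions for the *coverage gap*, the one-sided version of the Euclidean coverage error. Let the feasible set be compact, and let $N$ be the smallest cardinality of a representation with coverage error at most $\delta/2$.

1. A randomised method computes a $\delta$-uniform set of at most $N$ non-dominated points by solving $(pN)^{O(1)}$ convex quadratic programmes. With any fixed confidence the coverage gap is $O(\delta\sqrt{p/\log p})$. The method does not know $N$, and nothing is assumed about widths of faces or about trade-offs.
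2. No method that accesses the problem only through $(pN)^{O(1)}$ convex subproblems can improve this order.
3. No such method can guarantee a two-sided coverage error within any factor of $\delta$ that depends on $p$ alone.

Thus the factor $\sqrt p$, which arises in the RNBI method from an angle estimate, is up to a factor $\sqrt{\log p}$ the threshold at which a coverage gap can be guaranteed with polynomial effort. Our results are theoretical, and the constants and exponents we prove are large.

In Section 2 we define the quality measures. Section 3 reviews earlier methods and the ideas we borrow. The new method is described in Section 4 and analysed in Section 5. Section 6 contains the examples that prove the lower bounds, and Section 7 lists open questions.

## 2. Multi-objective Linear Programmes and the Quality of a Representation

Inequalities between vectors are componentwise, $e$ is the vector of all ones, and $v^+$ is the componentwise positive part of $v$. The norm $\|\cdot\|$ and the distance $d$ are Euclidean, and $\log$ has base 2. We consider the MOLP
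$$\min\{Cx: x\in X\},\tag{1}$$
where $C\in\mathbb R^{p\times n}$, $p\ge2$, and $X$ is a nonempty polytope. Statements about running time assume rational data.

Let $Y=\{Cx:x\in X\}$. A point $y\in Y$ is *non-dominated* if no other $y'\in Y$ satisfies $y'\le y$. The set $Y_N$ of these points is connected (Naccache, 1978), and for every $y\in Y$ there is $y'\in Y_N$ with $y'\le y$. The *ideal point* $y^I$, defined by $y^I_i=\min\{y_i:y\in Y\}$, is obtained from $p$ linear programmes.

**Definition 2.1.** A *representation* is a nonempty finite set $R\subseteq Y_N$. It is *$\delta$-uniform* if distinct points of $R$ have distance at least $\delta$. Its *coverage error* and *coverage gap* are
$$\epsilon(R)=\sup_{y\in Y_N}\min_{c\in R}\|c-y\|,\qquad \gamma(R)=\sup_{y\in Y_N}\min_{c\in R}\|(c-y)^+\|.$$
We write $\gamma_\infty(R)$ for the coverage gap in the maximum norm, and $N(\epsilon)$ for the smallest cardinality of a representation with coverage error at most $\epsilon$.

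The gap does not penalise a representative for being better than the point it represents. Its value is unchanged if the supremum is taken over $Y$. The quantity $\gamma_\infty$ is the additive $\epsilon$-indicator (Zitzler *et al.*, 2003), and we borrow the term coverage gap from Ceyhan *et al.* (2019).

**Lemma 2.2.** *Let $N=N(\delta/2)$. A subset of $Y_N$ whose points are more than $\delta$ apart has at most $N$ elements. Moreover, $\|y-y^I\|\le\sqrt p\,N\delta$ for all $y\in Y_N$.*

*Proof.* The set $Y_N$ is covered by $N$ balls of diameter $\delta$, which gives the first claim. Its projection onto the $i$th axis is an interval that contains $y^I_i$ and is covered by $N$ intervals of length $\delta$. Hence $0\le y_i-y_i^I\le N\delta$. ∎

Where trade-offs are bounded, the gap also controls the two-sided distance. Suppose that $y$ minimises $\lambda^Ty$ over $Y$, where $e\le\lambda\le Me$. For every $c\in Y$,
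$$\|(y-c)^+\|\le\lambda^T(y-c)^+\le\lambda^T(c-y)^+\le M\sqrt p\,\|(c-y)^+\|.$$
Therefore $d(y,R)\le(1+M\sqrt p)\gamma(R)$.

Our lower bounds concern the following class of methods.

**Definition 2.3.** A *subproblem* consists of a closed convex set $K\subseteq\mathbb R^p$ and a continuous convex function $f$ on $K$. Its answer is an arbitrary minimiser of $f$ over $Y\cap K$, or the statement that this set is empty. A *subproblem method* learns about $Y$ only through such answers. It may be adaptive and randomised, and its other computations are unrestricted.

## 3. A Survey of Related Methods

### 3.1. Representation and Approximation

The global shooting method (Benson and Sayin, 1997), the normal boundary intersection method (Das and Dennis, 1998) and the normal constraint method (Messac *et al.*, 2003) are subproblem methods. They place reference points on a $(p-1)$-dimensional simplex. Sayin (2003) controls the coverage error when the efficient faces are known. Vaz *et al.* (2015) select optimal representations from a known finite set with two objectives. Ceyhan *et al.* (2019) control the coverage gap by solving mixed-integer programmes.

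One-sided guarantees are also the subject of the theory of approximate Pareto sets (Papadimitriou and Yannakakis, 2000). This theory includes results on small cardinality (Diakonikolas and Yannakakis, 2009) and on spacing (Bazgan *et al.*, 2017). The running time bounds in these papers are polynomial only for fixed $p$. The same restriction applies to the recent adaptive algorithm of Nemesch *et al.* (2026) for the related parametric problem. Warnow (2026) compares the dominance-based quality measures in use.

In variable dimension, Alon *et al.* (2014) study covers of a convex hull by cubes. The set $Y_N$, however, is not convex, and it may need far fewer representatives than $Y$. We know of no earlier method for $Y_N$ that guarantees uniformity level and coverage gap with effort polynomial in both $p$ and $N$.

### 3.2. The Revised Normal Boundary Intersection Method

The RNBI method places a lattice on a simplex in a hyperplane with normal $e$ that supports $Y$. It shoots a ray in direction $e$ from each lattice point and keeps the non-dominated intersection points. Its effort is governed by the size of the simplex rather than by $N$.

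**Example 3.1.** Let $Y=Y_N$ be the segment between the first two unit vectors of $\mathbb R^p$, and let $\delta=\sqrt2/p$. Then $N(\delta/2)\le p$. The RNBI simplex has edge length $\sqrt2$, so it carries $\binom{2p-1}{p-1}\ge2^{p-1}$ reference points.

### 3.3. Sources of the Techniques

Our subproblem combines distance to the ideal point (Yu, 1973) with upper bounds on objectives, as in the $\epsilon$-constraint method. Retaining only separated points is the usual greedy construction of a net. Random subsets of constraints are familiar from Clarkson (1995).

Lemma 5.1 uses memoryless perturbations to limit near ties, as Miller *et al.* (2013) do for graph decompositions. The order $\sqrt{p/\log p}$ is known as the threshold for approximating the diameter of a convex body given by an oracle (Brieden *et al.*, 2001). The proof of Theorem 6.2 adapts their idea of hiding a point outside a ball. Our main contribution is the matching upper bound for non-dominated sets.

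## 4. The Random Constraint Method

The method uses no reference plane. It repeatedly picks a point it has already found and a random subset of the objectives. It bounds these objectives near their current values and leaves the others free.

The input consists of the MOLP, the distance $\delta$, a failure probability $\beta\in(0,1)$, and two integers $a\ge2$ and $H$ with $\log p\le H\le p$. The standard choice is $a=2$ and $H=\lceil\log p\rceil$.

*The Subproblem.* Let $\varphi(y)=\|y-y^I\|^2$. For $S\subseteq\{1,\dots,p\}$ and bounds $b_i$, $i\in S$, consider the convex quadratic programme
$$\min\{\varphi(y): y\in Y,\ y_i\le b_i\text{ for all }i\in S\}.\tag{2}$$
If it is feasible, we denote its unique optimal solution by $r(S,b)$. The method starts with $R=\{r^0\}$, where $r^0$ is the solution for $S=\emptyset$.

**Proposition 4.1.** *The point $r=r(S,b)$ is non-dominated. It remains optimal if constraints that it satisfies strictly are deleted. Every feasible point $y$ of (2) satisfies $\|y-r\|^2\le\varphi(y)-\varphi(r)$.*

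*Proof.* A point $y\in Y$ with $y\le r$ and $y\ne r$ would be feasible, and $y\ge y^I$ would give $\varphi(y)<\varphi(r)$. The second claim holds because a local minimum of a convex problem is global. The third follows by expanding $\varphi(y)$ and using the optimality condition $(r-y^I)^T(y-r)\ge0$. ∎

*Choosing the Scale.* For the current set $R$ let
$$\Delta=1+\Big\lceil\max_{c\in R}\|c-y^I\|/\delta\Big\rceil.$$
Let $g$ be the smallest positive integer with $g^2\ge\max\{H,\log(p|R|\Delta)\}$, and put
$$h=g^2,\qquad D=g\Delta,\qquad m=4D^2.$$

*Performing a Trial.* A trial makes the following independent random choices.

1. Choose $c\in R$ uniformly.
2. Include each objective in $S$ with probability $h/(p+h)$.
3. For each $i\in S$ choose an integer $\zeta_i$ with $\Pr(\zeta_i=j)=2^{-|j|}/3$.
4. Choose $\tau\in\{0,1/m,\dots,(m-1)/m\}$ uniformly.

It then solves (2) with
$$b_i=\frac\delta g\left(\Big\lfloor\frac{g\,c_i}\delta\Big\rfloor+\zeta_i+\tau\right),\qquad i\in S.\tag{3}$$
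The trial *succeeds* if (2) is feasible and $d(r(S,b),R)>\delta$. In that case $r(S,b)$ is added to $R$ and the scale is recomputed.

*Stopping.* The method returns $R$ after $2^{31ah}\,(|R|+\lceil\ln(1/\beta)\rceil)$ consecutive unsuccessful trials.

## 5. Properties of the Random Constraint Method

By construction $R$ is a $\delta$-uniform subset of $Y_N$. We have to show that a trial has a reasonable chance of success whenever some point $y^*$ is poorly represented.

The proof compares the trials with a path of solutions of (2) in which *all* objectives are bounded. The bounds slide down towards a random perturbation of $y^*$. While the solution stays near $R$, only a few bounds are nearly active, and they suffice to determine the next step. The path cannot end near $R$, so a subproblem with few bounds must produce a new point.

Fix a set $R$ reached by the method, with its parameters $\Delta,g,h,D,m$, and fix $y^*\in Y$. Up to the end of the proof of Proposition 5.4 we scale the objective space so that
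$$\delta=g=\sqrt h.$$
The bounds (3) then lie in $\mathbb Z^S+\tau e$. From $|R|\Delta\le2^{h-1}$, $g^3\le2^h$ and $h\le2^{h-1}$ we obtain
$$|R|\,m\le2^{3h-1},\qquad |R|\,(mD+1)\le5|R|\Delta^3g^3\le2^{4h}.\tag{4}$$

The following random variables are used only in the analysis. Put $P=\max\{1,p/h\}$. Independently for each objective $i$, draw a *level* $\ell_i\in\{0,1,2,\dots\}$ with
$$\Pr(\ell_i\le\ell)=\min\{1,4^{a\ell}/P\}.$$
Then $4^{\ell_i}<4P^{1/a}$ always holds, and
$$\mathbb E\,2^{-(2a+1)(\ell_i+1)}\le\sum_{\ell\ge0}\frac{4^{a\ell}}P\,2^{-(2a+1)(\ell+1)}=\frac{4^{-a}}P\le\frac h{16p}.\tag{5}$$
The *cost* of a set of objectives is $\kappa(S)=\sum_{i\in S}(\ell_i+1)$. Next, put
$$\theta_\ell=\frac1{(\ell+2)2^{\ell+3}},\qquad T_\ell=72a\,4^\ell.$$
Since $(\ell+1)(\ell+2)\le3\cdot2^\ell$, we have $\theta_\ell T_\ell\ge3a(\ell+1)$.

Given the levels, draw independent integers $G_i\ge0$ with $\Pr(G_i\ge j)=(1-\theta_{\ell_i})^j$. Define the sliding bounds by
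$$b_i(t)=\lceil y^*_i\rceil+1+\max\{T_{\ell_i}-G_i,0\}+t.$$
Note that $y^*\le b(t)$ for all $t\ge-1$. Let $\mathcal T=\{0,1/m,2/m,\dots,D\}$.

**Lemma 5.1.** *With probability at least $7/8$ the following holds. For every $t\in\mathcal T$ and every vector $r\le b(t)$ with $d(r,R)\le\delta$, the set $S=\{i:r_i>b_i(t)-1\}$ has cost at most $9h$.*

*Proof.* Define
$$F_\ell(x)=\begin{cases}1,&x\ge\ell+2,\\ 2^{\ell+1},&-(\ell+2)\le x<\ell+2,\\ 1/2,&x<-(\ell+2).\end{cases}$$
Fix $c\in R$ and $t\in\mathcal T$, and write $x_i=b_i(t)-c_i$. For any $r\le b(t)$, with $S$ as in the statement, we claim that
$$2^{(\ell_i+1)\mathbf 1[i\in S]-(r_i-c_i)^2}\le F_{\ell_i}(x_i).\tag{6}$$
If $x_i\ge\ell_i+2$ and $i\in S$, then $r_i-c_i>\ell_i+1$, so the exponent is negative. If $x_i<-(\ell_i+2)$, then $c_i-r_i>\ell_i+2$, so the exponent is below $-1$. The other cases are immediate.

We now bound the expectation of the right-hand side of (6). Condition on $\ell_i=\ell$, and first replace $\max\{T_\ell-G_i,0\}$ by $T_\ell-G_i$. Then $x_i$ is a constant minus $G_i$. The event $x_i<\ell+2$ therefore has the form $G_i\ge j_0$ for some integer $j_0\ge0$. Outside this event $F_\ell(x_i)=1$.

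Conditional on this event, $G_i-j_0$ has the original distribution of $G_i$. The middle case in the definition of $F_\ell$ requires $G_i-j_0<2(\ell+2)$. Its conditional probability is thus at most $2(\ell+2)\theta_\ell=2^{-\ell-2}$. So the conditional expectation of $F_\ell(x_i)$ is at most $2^{\ell+1}2^{-\ell-2}+1/2=1$.

Restoring the maximum changes $x_i$ only if $G_i>T_\ell$. This adds at most
$$2^{\ell+1}\exp(-\theta_\ell T_\ell)\le2^{(1-3a)(\ell+1)}\le2^{-(2a+1)(\ell+1)}$$
to the expectation. By (5) and independence,
$$\mathbb E\prod_{i=1}^pF_{\ell_i}(x_i)\le\Big(1+\frac h{16p}\Big)^p\le2^h.$$

By Markov's inequality and (4), with probability at least $1-2^{-3h}\ge7/8$ the product is at most $2^{8h}$ for all pairs $(c,t)$ simultaneously. In that case, multiplying (6) over all $i$ gives $\kappa(S)\le8h+\|r-c\|^2$. Choosing $c$ with $\|r-c\|^2\le h$ completes the proof. ∎

**Lemma 5.2.** *With probability at least $4/5$, every $c\in R$ with $\|(c-b(0))^+\|\le\delta$ satisfies*
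$$\|(c-y^*)^+\|\le740a\sqrt P\,\delta\quad\text{and}\quad\|(c-y^*)^+\|_\infty\le300aP^{1/a}\delta.\tag{7}$$

*Proof.* Put $A=74a$, so that
$$b_i(0)\le y_i^*+2+T_{\ell_i}\le y_i^*+A4^{\ell_i}-1.\tag{8}$$
For $c\in R$ let $v=(c-y^*)^+$. Let $Z$ be the number of indices $i$ with $v_i\ge A4^{\ell_i}$, and let $\pi_i$ be the probability that $i$ is such an index. By (8), $\|(c-b(0))^+\|^2\ge Z$. If $\sum_i\pi_i\ge6h$, then
$$\Pr(Z\le h)\le2^h\,\mathbb E\,2^{-Z}=2^h\prod_i(1-\pi_i/2)\le2^h\exp(-3h).$$
We have $|R|\le2^h$ and $4\exp(-3)<1/5$. Hence, with probability at least $4/5$, every $c\in R$ with $\|(c-b(0))^+\|^2\le h$ has $\sum_i\pi_i<6h$. We show that such a point satisfies (7).

By (8) and the bound on the levels,
$$v\le4AP^{1/a}e+(c-b(0))^+.$$
Since $\delta\ge1$, this gives the second inequality in (7). It also gives $\|v-v'\|\le\delta$, where $v'_i=\min\{v_i,4A\sqrt P\}$.

If $v_i\ge A$, let $\ell$ be the largest integer with $A4^\ell\le v_i$. Then
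$$\pi_i=\min\{1,4^{a\ell}/P\}\ge\min\{1,16^\ell/P\}\ge\frac{(v_i')^2}{16A^2P}.$$
The remaining coordinates of $v'$ are smaller than $A$. Using $p\le Ph$, we conclude that
$$\|v'\|^2\le A^2p+16A^2P\sum_i\pi_i\le97A^2Ph.$$
Therefore $\|v\|\le(\sqrt{97}\,A\sqrt P+1)\delta\le10A\sqrt P\,\delta$. ∎

Call a set $S$ *productive* if there are $c\in R$, $\tau\in\{0,1/m,\dots,(m-1)/m\}$ and $b\in\mathbb Z^S+\tau e$ such that (2) is feasible and
$$\sum_{i\in S}|b_i-c_i|\le12h,\qquad d(r(S,b),R)>\delta.$$
Whether a set is productive does not depend on the variables $\ell_i$ and $G_i$.

**Lemma 5.3.** *Suppose that no $c\in R$ satisfies (7). Whenever the events of Lemmas 5.1 and 5.2 both occur, some productive set has cost at most $9h$.*

*Proof.* Assume that there is no such set. Let $r(t)=r(\{1,\dots,p\},b(t))$, which exists because $y^*$ is feasible. We prove by downward induction that $d(r(t),R)\le\delta$ for all $t\in\mathcal T$.

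Since $r^0\le y^I+De\le y^*+De\le b(D)$, we have $r(D)=r^0\in R$.

Now let $t\in\mathcal T$ be positive, write $r=r(t)$, and let $c\in R$ satisfy $\|r-c\|\le\delta$. By Lemma 5.1, the set $S=\{i:r_i>b_i(t)-1\}$ satisfies $|S|\le\kappa(S)\le9h$. By Proposition 4.1, $r=r(S,b(t))$. Consider
$$r'=r(S,b(t-1/m)),\qquad r''=r(S,b(t-1)).$$
Both exist because $y^*$ is feasible. For $s\in\{t-1/m,\,t-1\}$ and $i\in S$ we have $|b_i(s)-r_i|\le1$, and so
$$\sum_{i\in S}|b_i(s)-c_i|\le|S|+\sqrt{|S|}\,\delta\le12h.$$
As $S$ is not productive, both $r'$ and $r''$ lie within distance $\delta$ of $R$. In particular, $\varphi(r'')\le D^2$.

The point $(1-1/m)r+(1/m)r''$ is feasible for the problem defining $r'$. Convexity of $\varphi$ gives $\varphi(r')\le\varphi(r)+D^2/m$. Moreover, $r'$ is feasible for the problem defining $r(S,b(t))$. By Proposition 4.1,
$$\|r'-r\|^2\le\varphi(r')-\varphi(r)\le D^2/m=1/4.$$
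For $i\notin S$ this yields $r'_i\le b_i(t)-1/2\le b_i(t-1/m)$. Thus $r'$ satisfies all $p$ bounds, so $r'=r(t-1/m)$. This completes the induction.

It follows that some $c\in R$ lies within distance $\delta$ of $r(0)$. Since $r(0)\le b(0)$, we have $\|(c-b(0))^+\|\le\delta$. By Lemma 5.2, $c$ satisfies (7), a contradiction. ∎

**Proposition 5.4.** *If there is $y^*\in Y$ for which no $c\in R$ satisfies (7), then a trial succeeds with probability at least $2^{-31ah}$.*

*Proof.* By Lemmas 5.1–5.3, with probability at least $1/2$ some productive set has cost at most $9h$. For a fixed set $S$, Markov's inequality and (5) give
$$\Pr(\kappa(S)\le9h)\le2^{9(2a+1)h}\,\mathbb E\,2^{-(2a+1)\kappa(S)}\le2^{(18a+9)h}\Big(\frac h{16p}\Big)^{|S|}.$$
A union bound therefore shows that
$$\sum_{S\text{ productive}}\Big(\frac h{16p}\Big)^{|S|}\ge2^{-(18a+9)h-1}.\tag{9}$$

Fix a productive set $S$, together with $c$, $\tau$ and $b$ as in the definition. A trial selects $S$ with probability
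$$(h/p)^{|S|}(1+h/p)^{-p}\ge2^{-2h}(h/p)^{|S|}.$$
By (4), it selects $c$ and $\tau$ with probability at least $2^{1-3h}$. The integers $\zeta_i=b_i-\tau-\lfloor c_i\rfloor$ satisfy $|\zeta_i|\le|b_i-c_i|+1$, so they are selected with probability at least $6^{-|S|}2^{-12h}$.

Hence the trial selects $S$ and succeeds with probability at least $2^{1-17h}(h/(6p))^{|S|}$. Summing over the productive sets and using (9) gives at least $2^{-(18a+26)h}\ge2^{-31ah}$. ∎

We return to the original units and state the main result.

**Theorem 5.5.** *Let $X$ be a nonempty polytope and let $N=N(\delta/2)$. The random constraint method returns a $\delta$-uniform representation $R$ with $|R|\le N$ after solving at most $(2^HN)^{O(a)}\log(2/\beta)$ subproblems. With probability at least $1-\beta$,*
$$\gamma(R)\le740a\,\delta\sqrt{p/H}\quad\text{and}\quad\gamma_\infty(R)\le300a\,\delta\,(p/H)^{1/a}.$$
*In particular, for $a=2$ and $H=\lceil\log p\rceil$ the first bound gives*
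$$\gamma(R)\le1480\,\delta\sqrt{p/\log p}.$$
*For this choice the expected running time is polynomial in $N$, $\log(1/\beta)$ and the encoding length of the MOLP and $\delta$. The degree of the polynomial does not depend on $p$.*

*Proof.* By Proposition 4.1 and Lemma 2.2, throughout the run we have $R\subseteq Y_N$, $|R|\le N$ and $\Delta\le2+\sqrt pN\le3pN$. Hence $h\le4\max\{H,\log(3p^2N^2)\}$. Since $p\le2^H$, it follows that $2^h\le(2^HN)^{O(1)}$. There are at most $N$ successive sets $R$, and the stopping rule gives the bound on the number of subproblems.

Suppose that the current set $R$ violates one of the two bounds on the gap. As $P\le p/H$, Proposition 5.4 applies. The method then stops at this set with probability at most $\beta\exp(-|R|)$. Summing over $|R|=1,2,\dots$ gives at most $\beta$.

The bounds (3) have polynomial expected encoding length. Because of the rounding, this length does not accumulate from one trial to the next. Convex quadratic programmes can be solved exactly in polynomial time (Kozlov *et al.*, 1980), and the random choices take polynomial expected time. ∎

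The second bound shows that, for every fixed $\eta>0$, polynomial time also suffices for an additive $\epsilon$-indicator of $O(p^\eta\delta)$. The decision maker may also prescribe the cardinality instead of the distance.

**Corollary 5.6.** *Let $\epsilon_k$ be the infimum of the coverage errors of representations with at most $k$ points. In expected time polynomial in $k$, $\log(1/\beta)$ and the size of the MOLP, one can compute a representation with at most $k$ points whose coverage gap is $O(\epsilon_k\sqrt{p/\log p})$ with probability at least $1-\beta$.*

*Proof.* If $r^0=y^I$, then $Y_N=\{r^0\}$. Otherwise run the method with the standard parameters, and abort it as soon as $|R|>k$ or $\Delta>2+\sqrt p\,k$. Each such run takes polynomial expected time. By Lemma 2.2, an abort implies $N(\delta/2)>k$, and hence $\epsilon_k\ge\delta/2$.

Start with a value of $\delta$ of polynomial encoding length that is at least twice the diameter of $Y$. This run is not aborted. Halve $\delta$ until a run is aborted. This happens at the latest when $\delta<\|r^0-y^I\|/(2+\sqrt p\,k)$, so the number of runs has a polynomial bound $J$ known in advance.

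Use failure probability $\beta/J$ in each run and return the result of the last completed one. Its value of $\delta$ is at most $4\epsilon_k$, and Theorem 5.5 applies. ∎

Apart from the statement about running time, Theorem 5.5 uses only that $Y$ is compact and convex. It therefore extends to continuous convex objectives $f$ on a compact convex set $X$, provided that subproblems are solved exactly. One takes for $Y$ the intersection of $f(X)+\mathbb R^p_{\ge0}$ with a box containing $f(X)$.

## 6. Examples and Lower Bounds

Both examples in this section add a random point $z$ to a polytope $Y_0$. The polytope $Y_z=\operatorname{conv}(Y_0\cup\{z\})$ defines an MOLP with $X=Y_z$ and $C$ the identity matrix.

**Lemma 6.1.** *Suppose that $\Pr(w^Tz\le\min_{y\in Y_0}w^Ty)\le\rho$ for every $w\ne0$. Then ties in the answers can be broken so that any subproblem method has probability at most $(Q+1)\rho$ of returning, within $Q$ subproblems, a subset of $Y_z$ that is not contained in $Y_0$.*

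*Proof.* Fix an answer for $Y_0$ to every subproblem, and give the same answer for $Y_z$ whenever it is valid. Fix the random choices of the method and run it on $Y_0$ for at most $Q$ subproblems.

With each subproblem $(K,f)$ associate the set $E$ of points of $K$ that are strictly better than the answer. If the subproblem is infeasible, take $E=K$. If the run returns a set with a point outside $Y_0$, take one such point as a further set $E$.

These at most $Q+1$ sets are convex and disjoint from $Y_0$. For each nonempty $E$ there is therefore $w\ne0$ with $w^Tx\le\min_{y\in Y_0}w^Ty$ for all $x\in E$. A point of $E\cap Y_z$ has the form $(1-\lambda)y+\lambda z$ with $y\in Y_0$ and $\lambda>0$. Its existence forces $w^Tz\le\min_{y\in Y_0}w^Ty$.

Hence, except with probability $(Q+1)\rho$, none of the sets $E$ meets $Y_z$. The run on $Y_z$ then coincides with the run on $Y_0$. Any set it returns is either contained in $Y_0$ or not contained in $Y_z$. ∎

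**Theorem 6.2.** *Let $p\ge12$, $Q\ge2$ and $\delta>0$. There is a distribution on MOLPs with $p$ objectives and $N(\delta/2)\le p$ on which every subproblem method fails, with probability at least $1/2$, to return within $Q$ subproblems a representation with*
$$\gamma(R)<\delta\left(\frac1{80}\sqrt{\frac p{\log Q}}-\frac15\right).$$
*This holds without any restriction on the cardinality or uniformity of $R$.*

*Proof.* By scaling we may take $\delta=10$. Let $B$ be the unit ball and let $Y_0$ be a polytope with $B\subseteq Y_0\subseteq2B$. Put $s=\lceil\sqrt{5\log Q}\rceil\le4\sqrt{\log Q}$, and let $z$ be uniform on $\{-1/s,1/s\}^p$.

The set $Y_z$ lies within distance 2 of the segment from $0$ to $z$, whose length is at most $p$. It is therefore covered by $p$ balls of radius $5/2$. Choosing a non-dominated point in each ball that contains one shows that $N(5)\le p$.

For $w\ne0$ we have $\min_{y\in Y_0}w^Ty\le-\|w\|$. Hoeffding's inequality gives
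$$\Pr(w^Tz\le-\|w\|)\le\exp(-s^2/2)\le\frac1{4(Q+1)}.$$
It also shows that $z$ has fewer than $p/4$ negative coordinates with probability at most $\exp(-p/8)<1/4$.

By Lemma 6.1, with probability at least $1/2$ the point $z$ has at least $p/4$ negative coordinates and any representation returned within $Q$ subproblems lies in $Y_0$. Every $c\in Y_0$ then satisfies
$$\|(c-z)^+\|\ge\|(-z)^+\|-\|c\|\ge\frac{\sqrt p}{2s}-2\ge\frac18\sqrt{\frac p{\log Q}}-2.$$
Since $z\in Y_z$, this is a lower bound on the coverage gap. ∎

On these instances a budget of $(pN)^{O(1)}$ subproblems has $\log Q=O(\log p)$. Theorems 5.5 and 6.2 therefore show that the best coverage gap a subproblem method can guarantee with polynomial effort is
$$\Theta\big(\delta\sqrt{p/\log p}\big).$$
More generally, for a budget of $(2^HN)^{O(1)}$ with $\log p\le H=o(p)$, the best order is $\delta\sqrt{p/H}$.

The second example shows that the coverage gap cannot be replaced by the coverage error.

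**Proposition 6.3.** *For all positive integers $k$ and $Q$ there is a distribution on MOLPs with three objectives and $N(4/k)\le k$ on which every subproblem method fails, with probability at least $1/2$, to return within $Q$ subproblems a representation with coverage error less than 1.*

*Proof.* Let $L=8(Q+1)$ and $v^j=(j,(L-j)^2)$. Let $V$ be the convex hull of $(L,L^2)$ and the points $v^j$ with $j$ even and $0\le j\le L$. Put $Y_0=V\times[0,2]$ and $z=(v^j,1)$, where $j$ is uniform on $\{1,5,\dots,L-3\}$.

The lower boundary of $V$ is at most 1 above the parabola through the points $v^j$. For two distinct possible values $j$ and $j'$, the midpoint of $v^j$ and $v^{j'}$ is $(j-j')^2/4\ge4$ above this parabola and has second coordinate below $L^2$. So the midpoint of any two distinct possible points $z$ is interior to $Y_0$. Consequently at most one of them satisfies $w^Tz\le\min_{y\in Y_0}w^Ty$ for a given $w\neq0$. Lemma 6.1 applies with $\rho=4/L$, so $(Q+1)\rho=1/2$.

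The point $z$ is the unique minimiser of $2(L-j)y_1+y_2$ over $Y_z$, and is therefore non-dominated. Every non-dominated point of $Y_z$ that lies in $Y_0$ has $y_3=0$. A representation contained in $Y_0$ thus has coverage error at least 1.

All these statements remain true if the first two objectives are multiplied by a positive constant. Choose it so small that every $Y_z$ lies within distance $1/k$ of the segment $\{(0,0)\}\times[0,2]$. Then $Y_z$ is covered by $k$ balls of radius $2/k$, and $N(4/k)\le k$. ∎

## 7. Conclusion and Future Work

We have shown that a uniform set of non-dominated points with a guaranteed coverage gap can be computed by a randomised method in expected time polynomial in the input size and the cardinality of a smallest representation, however many objectives there are. The method works only near points it has already found, and it decides by itself when to stop. Its ratio $O(\sqrt{p/\log p})$ between coverage gap and uniformity level is optimal among subproblem methods with polynomial effort.

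Several questions remain. Our stopping rule is far too cautious for practical use, and the smallest possible degree of the polynomial is unknown. We do not know whether a deterministic method achieves the same guarantee. Finally, the lower bounds of Section 6 do not apply to algorithms that read the constraint matrix. It would be interesting to know whether such algorithms can do better.
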